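# Exact Infinite-Horizon Dispatch with a Single Storage Device Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Nascimento and Powell use concavity to learn optimal decisions for linear programs linked by a scalar storage device, without having to learn the value of every storage level. We show how little of this economy survives in the worst case. Our instances have one lossless reservoir of capacity $B$, i.i.d. inflows and one fixed flow network, with data written in binary. For every fixed rational discount factor in $(0,1)$, determining an exactly optimal decision over an infinite horizon is EXPTIME-complete. Moreover, for every $\epsilon>0$, no deterministic multitape Turing machine finds such a decision in time $O(B^{1-\epsilon})$. This bound uses no unproved hypothesis. It holds for networks with $O(\log B)$ arcs and a bounded number of inflow values, with constants depending on $\epsilon$. For a finite horizon written in unary, the problem is PSPACE-hard, and under the Strong Exponential Time Hypothesis the exponent of $B$ in backward dynamic programming is optimal.

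---

We prove lower bounds on the time needed to operate a single storage device optimally when the stored resource is dispatched by a linear program. The question comes from Nascimento and Powell (2012), henceforth N&P. Their SPAR-Storage algorithm maintains a concave, piecewise linear value function and samples its slopes only next to the levels that it visits. Under a technical condition, they prove that its decisions are optimal in the limit. They also report that few of the storage levels need much attention in practice, and observe that breakpoints can be created as they are needed. One would like to strengthen their theorem to a running time that depends only weakly on the number of levels. We show that this is impossible for exactly optimal decisions: unconditionally for deterministic algorithms over an infinite horizon, and under standard hypotheses over short horizons.

The simplest version of their problem suffices. A reservoir contains $R$ units. We hold $y\le B$ of them and send the rest through a flow network, earning $G(R-y)$. A random inflow $\hat R$ then arrives. The value of the post-decision level satisfies

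$$V^x(y)=\mathbb E\Big[\max_{0\le y'\le \min(B,\;y+\hat R)}\big(G(y+\hat R-y')+\gamma V^x(y')\big)\Big]. \tag{1}$$

The state is one number, $G$ and $V^x$ are concave, and the expectation has boundedly many terms. Nevertheless, the slopes of $V^x$ can carry out an arbitrary computation with almost $B$ steps.

The closest earlier results concern finite horizons. Halman et al. (2009) prove that single-item stochastic inventory control with convex costs is #P-hard, and give a fully polynomial approximation scheme. Halman and Nannicini (2019) extend the scheme to scalar states with vector-valued decisions, assuming nonnegative costs and independent noise. To our knowledge, #P-hardness is the strongest published complexity classification for convex problems with a scalar state, and it excludes no running time unconditionally. Related results for stochastic linear programs are given by Dyer and Stougie (2006), Hanasusanto et al. (2016) and Buchheim (2026). The PSPACE-hardness proof of Dyer and Stougie uses probabilities that depend on the decisions.

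EXPTIME-completeness is known for succinctly described Markov decision processes (Littman, 1997), for games with one binary counter (Jurdziński et al., 2008), and for general Markov decision processes with a binary horizon (Balaji et al., 2019). These models allow unrestricted discrete choices, with no concavity requirement. Lower bounds such as those of Chen and Wang (2017) count the entries of a large input that must be read. Our inputs have only $O(\log^2B)$ bits.

We borrow several tools. The networks with exponentially many marginal costs are the counting gadgets of Disser and Skutella (2015), which simplify those of Zadeh (1973). We use alternation (Chandra et al., 1981) and the oblivious simulation of Pippenger and Fischer (1979). Extracting an explicit exponent from the time hierarchy theorem follows Adachi et al. (1984). Carrying each signal together with its negative is the dual-rail device of Goldschlager (1977), and coding a circuit into a fixed set of arithmetic moves is in the spirit of Larsson and Wästlund (2013). The new step is to make the stationary, concave equation (1) evaluate such a circuit.

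Section 1 states the model, and Section 2 derives the recursion for the slopes. Section 3 constructs the hard instances. Section 4 proves the lower bounds, and Section 5 summarizes their scope.

## 1 The model

An instance consists of an integer capacity $B$, a network and an inflow distribution. The network has a source, a sink, integer arc capacities and rational arc rewards. An additional spill arc joins the source to the sink, with zero reward and unlimited capacity. Let $G(x)$ be the largest reward of a flow of value $x$. The inflows $\hat R_1,\hat R_2,\ldots$ are i.i.d. nonnegative integers, given by a finite list of values and rational probabilities.

In period $t$ we observe $R_t$, choose a real number $y_t\in[0,\min(B,R_t)]$, and move to $R_{t+1}=y_t+\hat R_{t+1}$. The objective is

$$\max\ \mathbb E\sum_{t=0}^{T}\gamma^t\,G(R_t-y_t). \tag{2}$$

The rational discount factor $\gamma\in(0,1]$ is fixed, and $T=\infty$ is allowed when $\gamma<1$. The decision problem HOLD asks, given an instance, a horizon and integers $R_0$ and $y$, whether some optimal policy has $y_0\ge y$. We write $S$ for the binary length of the input.

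For finite $T$ this is a special case of the model of N&P, as Table 1 shows. Since the constraints are network constraints, no difficulty comes from rounding or from the choice of a grid.

| | N&P | This paper |
|---|---|---|
| Dispatch problem | Any linear program | One fixed network |
| Prices and demands | Random | Deterministic |
| Exogenous process | Markov | i.i.d. inflow only |
| Breakpoints | Multiples of a scaling factor | $0,1,\ldots,B$ |
| Horizon | Finite | Finite or infinite |

*Table 1: The two models.*

A *buyer* $(\alpha,\delta,J)$, with $\delta\ge0$, takes up to $J$ units and pays $\alpha-\delta i$ for unit $i=0,\ldots,J-1$. Fractions of a unit are paid pro rata. Our networks will consist of buyers placed in parallel.

**Lemma 1.** *If $J$ is a power of two, a buyer is represented by an acyclic network with $O(1+\log J)$ arcs and integer capacities, computable in polynomial time.*

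The proofs of all lemmas are in the appendix.

## 2 The Optimal Value Functions

By the integrality of network flows, $G$ is concave and piecewise linear with integer breakpoints. Its slopes $g(i)=G(i+1)-G(i)$ are nonincreasing, nonnegative and eventually zero.

Let $\mathcal C$ be the set of vectors $v$ with $v(0)\ge\cdots\ge v(B-1)\ge0$. For $v\in\mathcal C$, let $u_v(0)\ge u_v(1)\ge\cdots$ be the entries of $g$ and $v$ merged into one sorted list. Define $H:\mathcal C\to\mathcal C$ by

$$(Hv)(r)=\gamma\,\mathbb E\,u_v(r+\hat R),\qquad 0\le r<B. \tag{3}$$

All norms below are maximum norms. The merging rule is classical; see Girard (2026) for a recent use in storage problems.

**Proposition 1.** *With horizon $T<\infty$, the discounted post-decision value function $\gamma V_0^x$ is piecewise linear with integer breakpoints and slope vector $H^T0$. If $\gamma<1$, then $H$ has a unique fixed point $v^*$ in $\mathcal C$. It is the slope vector for $T=\infty$, and*

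$$\|H^T0-v^*\|\le\gamma^T\|v^*\|. \tag{4}$$

**Proof.** We have $V_T^x=0$. Suppose that $\gamma V_{t+1}^x$ has slopes $v$. The best way to divide $R$ units between two concave functions is to fill their segments in decreasing order of slope. Hence the pre-decision value at time $t+1$ has slopes $u_v$. Taking the expectation over the inflow and discounting shows that $\gamma V_t^x$ has slopes $Hv$.

Each order statistic is 1-Lipschitz in the maximum norm, so $\|Hv-Hv'\|\le\gamma\|v-v'\|$. For $\gamma<1$ this gives the fixed point and (4). Rewards are bounded, so the finite-horizon values converge uniformly to the infinite-horizon value. ∎

Thus the first decision maximizes a concave function of $y$ whose slope on $[y,y+1]$, for integers $y$ and $R_0$, is

$$v(y)-g(R_0-y-1), \tag{5}$$

where $v=H^T0$ or $v=v^*$.

An entry of $u_v$ can be found by bisection, using a minimum-cost flow algorithm to evaluate $g$. Backward dynamic programming therefore solves HOLD in time $B\cdot\mathrm{poly}(T,S)$ on a random-access machine. For $T=\infty$, restricting to integer levels gives a discounted Markov decision process of size $2^{O(S)}$, which can be solved by linear programming. In both cases HOLD belongs to EXPTIME.

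## 3 The Hard Instances

We build a reservoir that simulates a *queue machine*. Such a machine has an alphabet $\Sigma\subseteq\{0,\ldots,K-2\}$, where $K\ge4$ is a power of two, and a finite set $P$ of states. Each state is existential, universal, accepting or rejecting. The last two kinds are halting.

For each nonhalting state $p$ and symbol $a$ there are two moves $(b_1,p_1)$ and $(b_2,p_2)$, which may coincide. A configuration is a pair $(p,z)$ with $z=(z_0,\ldots,z_{n-1})\in\Sigma^n$ and $n\ge2$. Its successors are $(p_1,z\triangleleft b_1)$ and $(p_2,z\triangleleft b_2)$, where the moves are those for $(p,z_0)$ and

$$z\triangleleft b=(z_1,\ldots,z_{n-1},b).$$

The *height* of a configuration is the length of its longest run. We only start from configurations of finite height. An existential configuration accepts if some successor accepts, and a universal configuration accepts if both do.

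We first translate the machine into gates and wires. For each $p\in P$ and $s\in\{+1,-1\}$ there are gates $A_{p,s}$ and $D_{p,s}$. For each $p$ there is also an output gate $O_p$. Every gate has an interval, given in Table 2.

| State $p$ | $A_{p,s}$ | $D_{p,+1}$ | $D_{p,-1}$ | $O_p$ |
|---|---|---|---|---|
| Existential | $[-1,1]$ | $[0,1]$ | $[-1,0]$ | $\{0\}$ |
| Universal | $[-1,1]$ | $[-1,0]$ | $[0,1]$ | $\{0\}$ |
| Accepting | $\{s\}$ | $\{0\}$ | $\{0\}$ | $\{0\}$ |
| Rejecting | $\{-s\}$ | $\{0\}$ | $\{0\}$ | $\{0\}$ |

*Table 2: The intervals of the gates.*

A *wire* is a tuple $e=(q_e,a_e,b_e,q'_e)$ consisting of a gate, two symbols and another gate. To *connect $q$ to $(p',s')$ with label $(a,b)$* is to add the wires $(q,a,b,A_{p',s'})$ and $(q,a,b,D_{p',s'})$. For every nonhalting $p$, sign $s$ and symbol $a$, with moves $(b_1,p_1)$ and $(b_2,p_2)$, we connect

- $A_{p,s}$ to $(p_2,s)$ with label $(a,b_2)$;
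- $D_{p,s}$ to $(p_1,s)$ with label $(a,b_1)$;
- $D_{p,s}$ to $(p_2,-s)$ with label $(a,b_2)$.

For every state $p$ and symbol $a$, we also connect $O_p$ to $(p,+1)$ with label $(a,a)$. There are $5|P|$ gates and $E\le14|P|K$ wires.

The following steps produce the instance for $\gamma<1$. The case $\gamma=1$ is treated in Section 4.4.

---

**STEP 1: Codes and capacity.** Let $L$ be the least integer with $K^L\ge5|P|$. Give the gates distinct codes of the form $\kappa(q)=\sum_{i<L}\kappa_iK^{2i}$, with digits $0\le\kappa_i<K$. Set

$$M=K^{2L+1},\qquad B=MK^n,\qquad c=\frac{2KB}{1-\gamma},\qquad \beta(r)=c-Kr,\qquad \lambda=\frac{\gamma}{2E}.$$

**STEP 2: Thresholds.** If $j\equiv K\kappa(q)+1\pmod M$ for a gate $q$, let $[\theta^-(j),\theta^+(j)]$ be the interval of $q$. For every other $j$, set $\theta^-(j)=\theta^+(j)=0$.

**STEP 3: Inflows.** For each wire $e$, let

$$I_e=b_eB+M(K-1-a_e)+K\big(K\kappa(q'_e)+1-\kappa(q_e)\big). \tag{6}$$

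With probability $1/2$ the inflow is zero. Otherwise it is $B+I_e$ for a uniformly random wire $e$. Let $\bar I$ be the average of the $I_e$.

**STEP 4: Ordinary buyers.** For each $j=0,\ldots,B-1$, the network buys $K-1$ units at the prices

$$\beta(j)+\theta^+(j),\quad \beta(j)+\theta^-(j),\quad \underbrace{\beta(j)-1,\ \ldots,\ \beta(j)-1}_{K-3}. \tag{7}$$

**STEP 5: Priority buyer.** The network buys $B$ further units at the prices

$$g_0(r)=\frac2\gamma\,\beta(r)-c+r+\bar I-1,\qquad 0\le r<B. \tag{8}$$

---

The thresholds have period $M$. Hence (7) is supplied by $(K-1)M$ buyers with $\delta=KM$ and $J=K^n$. The prices (8) form one buyer with $\delta=2K/\gamma-1$ and $J=B$.

We have $M\le25K^3|P|^2$. By Lemma 1, the instance can be written down in time polynomial in $K$, $|P|$ and $n$. For a fixed machine it has $B=\Theta(K^n)$, a network with $O(\log B)$ arcs, and a bounded number of inflow values. It does not depend on the word $z$, which enters only through the initial storage level.

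## 4 Complexity Analysis

Our main result concerns long horizons.

**Theorem 1.** *Fix a rational $\gamma\in(0,1)$ and let $T=\infty$.*

*(a) HOLD is EXPTIME-complete.*

*(b) For every $\epsilon\in(0,1)$, no deterministic multitape Turing machine solves HOLD in time $O(B^{1-\epsilon})$.*

*Each lower bound holds on a family with $O(\log B)$ arcs, $O(1)$ inflow values and $S=O(\log^2B)$. In (b) the constants depend on $\epsilon$. Part (a) also holds for finite $T$ written in binary, and then $\gamma=1$ is allowed.*

For short horizons, the same instances give conditional bounds. We use the following consequence of the Strong Exponential Time Hypothesis (SETH) of Impagliazzo and Paturi (2001): there is no $\delta>0$ for which satisfiability of CNF formulas in $m$ variables can be decided in time $2^{(1-\delta)m}$ times a polynomial in the length of the formula.

**Theorem 2.** *Fix a rational $\gamma\in(0,1]$ and let $T$ be finite and written in unary.*

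*(a) HOLD is PSPACE-hard.*

*(b) Under SETH, there is no $\epsilon>0$ for which HOLD can be solved in time $B^{1-\epsilon}\,\mathrm{poly}(T,S)$.*

### 4.1 Outline of the Proofs

We write the slopes as $v=\beta+f$. The linear term $\beta$ is steep enough to ensure concavity, so the perturbation $f$ is free to carry information.

When $v$ is merged with the prices, each $v(j)$ is sorted together with the $K-1$ prices (7). The second entry of this block records $f(j)$ clipped to $[\theta^-(j),\theta^+(j)]$. This is our only nonlinear operation. Passing from a position in the merged list to its block divides by $K$, which removes a digit from the queue, while the inflow appends a digit.

The inflow is independent of the storage level, so it usually selects a wire belonging to the wrong gate. The codes send every such selection to a block whose second entry does not depend on $f$. Finally, a zero inflow causes everything to be sold to the priority buyer. This restores the steepness of $\beta$, which merging would otherwise erode.

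### 4.2 Technical Elements

The *address* of a gate $q$ and a word $z\in\Sigma^n$ is the storage level

$$\langle q,z\rangle=M\Big(1+\sum_{i<n}z_iK^i\Big)+K\kappa(q)+1.$$

**Lemma 2.** *Every address lies in $[1,B-3]$ and is congruent to $1$ modulo $K$. Every $I_e$ is a multiple of $K$ in $[0,(K-1)B]$. Let $j=(\langle q,z\rangle+I_e-1)/K$. If $q_e=q$ and $a_e=z_0$, then $j=\langle q'_e,z\triangleleft b_e\rangle$. Otherwise $\theta^-(j)=\theta^+(j)=0$.*

The exponent in Theorem 1(b) requires us to count memory without losing constant factors. An *alternating machine in $s$ bits* is an alternating Turing machine with two choices per step and a fixed number of binary tapes with endmarkers. The tapes have total length $s$, including the input. Their lengths depend only on the input length $m$ and are computable in time polynomial in $m$. We require $s$ to be polynomially bounded in $m$, and every run on every input to halt.

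**Lemma 3.** *Fix an alternating machine in $s$ bits and an integer $h\ge1$. There is a queue machine with $K=2^{h+5}$ and a polynomial-time map from inputs to configurations of finite height that preserves acceptance and rejection. The queue length is $n=s/h+O(1)$ and depends only on $m$. Each simulated step takes $O(n^2)$ moves.*

**Lemma 4.** *Let $k$ be a positive integer. A binary language decided by a deterministic multitape Turing machine in time $O(2^{km})$ is decided by an alternating machine in $(k+1)m+O(\log m)$ bits.*

### 4.3 The optimal slopes simulate the machine

Let $\mathcal F=[-1,K-2]^B$. For $f\in\mathcal F$, let $\mu_0(j;f)\ge\cdots\ge\mu_{K-1}(j;f)$ be the sorted list of the $K$ numbers

$$f(j),\quad\theta^+(j),\quad\theta^-(j),\quad-1,\ldots,-1.$$

The first three numbers are at least $-1$. Hence $\mu_1(j;f)$ is their median, which is the point of $[\theta^-(j),\theta^+(j)]$ nearest to $f(j)$. We write $\mathrm{clip}_q$ for projection onto the interval of gate $q$.

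**Proposition 2.** *The optimal slopes have the form $v^*=\beta+f^*$ with $f^*\in\mathcal F$. For every gate $q$ and word $z\in\Sigma^n$,*

$$f^*(\langle q,z\rangle)=\lambda\sum_{e:\ q_e=q,\ a_e=z_0}\mathrm{clip}_{q'_e}\,f^*\big(\langle q'_e,z\triangleleft b_e\rangle\big). \tag{9}$$

**Proof.** Take $f\in\mathcal F$ and $v=\beta+f$. The slope $v(j)$ and the prices (7) all lie in $[\beta(j)-1,\beta(j)+K-2]$. These intervals are disjoint and decrease with $j$. They contain only positive numbers, because $c\ge2KB$. In particular $v\in\mathcal C$.

The priority prices lie above all these intervals, since

$$g_0(r)-c=\frac{2(1-\gamma)}{\gamma}\,c-\Big(\frac{2K}\gamma-1\Big)r+\bar I-1\ \ge\ \frac{4KB}{\gamma}-\frac{2KB}{\gamma}-1\ >\ K.$$

The slopes of $G$ are the prices of all the buyers in decreasing order, followed by zeros. Therefore, for $0\le r,j<B$ and $0\le d<K$,

$$u_v(r)=g_0(r),\qquad u_v(B+Kj+d)=\beta(j)+\mu_d(j;f). \tag{10}$$

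Fix $r$ and put $d=r\bmod K$. By Lemma 2 we can write $r+I_e=Kj_e+d$ with $0\le j_e<B$. Then $\beta(j_e)=c-r-I_e+d$. Substituting (10) into (3), and using $\lambda E=\gamma/2$, gives

$$(Hv)(r)=\frac\gamma2\big(g_0(r)+c-r-\bar I+1\big)+\lambda\sum_e\big(d-1+\mu_d(j_e;f)\big).$$

By (8), the first term is $\beta(r)$. Hence

$$(Hv)(r)-\beta(r)=\lambda\sum_e\big(d-1+\mu_d(j_e;f)\big). \tag{11}$$

Each summand lies in $[-2,2K-4]$, so the right side lies in $[-1,K-2]$. Thus the contraction $H$ maps the closed set $\beta+\mathcal F$ into itself, and its fixed point belongs to that set.

Now apply (11) to $f^*$ at $r=\langle q,z\rangle$. Here $d=1$, so $f^*(r)=\lambda\sum_e\mu_1(j_e;f^*)$. By Lemma 2, the wires with $q_e=q$ and $a_e=z_0$ contribute the terms of (9), and all other wires contribute zero. ∎

For a configuration of finite height, define $\nu(p,z)=1$ if $p$ is accepting and $\nu(p,z)=-1$ if $p$ is rejecting. Otherwise let $\nu_1,\nu_2$ be the values of its successors, and set

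$$\nu(p,z)=\begin{cases}\lambda\max(\nu_1,\nu_2),&p\text{ existential},\\ \lambda\min(\nu_1,\nu_2),&p\text{ universal}.\end{cases}$$

By induction, a configuration of height $\tau$ has $\lambda^\tau\le|\nu|\le1$, and it accepts exactly when $\nu>0$.

**Proposition 3.** *Let $(p,z)$ have finite height, and put $z'=(z_{n-1},z_0,\ldots,z_{n-2})$. Then $f^*(\langle O_p,z'\rangle)=\lambda\,\nu(p,z)$.*

**Proof.** Define

$$X_s(p,z)=\mathrm{clip}_{A_{p,s}}f^*(\langle A_{p,s},z\rangle)+\mathrm{clip}_{D_{p,s}}f^*(\langle D_{p,s},z\rangle).$$

We show by induction on the height that $X_s(p,z)=s\,\nu(p,z)$ for both signs. For halting states this follows from Table 2.

For other states, each connection contributes one term of the form $X_{s'}(p',z\triangleleft b)$ to the sum in (9). The induction hypothesis gives

$$f^*(\langle A_{p,s},z\rangle)=\lambda s\nu_2,\qquad f^*(\langle D_{p,s},z\rangle)=\lambda s(\nu_1-\nu_2).$$

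Both numbers have absolute value at most $2\lambda\le1$, so only clipping at zero has any effect. If $p$ is existential, Table 2 yields

$$X_s(p,z)=\lambda s\big(\nu_2+\max(\nu_1-\nu_2,0)\big)=s\lambda\max(\nu_1,\nu_2).$$

If $p$ is universal, the same identity holds with $\min$ in place of $\max$. This completes the induction.

Finally, $z'\triangleleft z'_0=z$. Equation (9) for the gate $O_p$ therefore reads $f^*(\langle O_p,z'\rangle)=\lambda X_{+1}(p,z)$. ∎

### 4.4 Hardness of the Decisions

**Proposition 4.** *Let $(p,z)$ have finite height $\tau$. Put $j=\langle O_p,z'\rangle$ and $R_0=B+Kj+1$. Suppose that $T=\infty$, or that*

$$\gamma^T(c+K)\le\tfrac12\lambda^{\tau+1}. \tag{12}$$

*Then the optimal $y_0$ is unique. It equals $j+1$ if $(p,z)$ accepts, and $j$ otherwise.*

**Proof.** Let $v$ be the slope vector at time $0$. Since $\|v^*\|\le c+K$, (4) gives $\|v-v^*\|\le\lambda^{\tau+1}/2$.

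The index $R_0-j-1=B+(K-1)j$ is that of the first price in block $j$ of (7). Since $\theta^+(j)=0$, we have $g(R_0-j-1)=\beta(j)$. By Proposition 3, the slope (5) on $[j,j+1]$ is within $\lambda^{\tau+1}/2$ of $\lambda\nu(p,z)$. It is therefore positive if $(p,z)$ accepts, and negative otherwise.

For the adjacent segments, Proposition 2 and the monotonicity of $g$ give

$$v^*(j-1)-g(R_0-j)\ge K-1,\qquad v^*(j+1)-g(R_0-j-2)\le-2.$$

Replacing $v^*$ by $v$ does not change these signs. The objective is concave, so the claim follows. ∎

Condition (12) holds for all $T\ge C\big((\tau+1)\log(K|P|)+\log B\big)$, where $C$ depends only on $\gamma$.

The undiscounted case follows from the instance for $\gamma=1/2$. Halve all its inflow probabilities, and give the remaining probability to the inflow $(K+1)B$. For every $v\in\mathcal C$, the list $u_v$ has at most $(K+1)B$ positive entries, so the new outcome contributes zero to (3). With $\gamma=1$, the modified instance therefore has the same operator $H$ and the same optimal decisions as the original.

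**Proof of Theorem 1.** Membership in EXPTIME was shown in Section 2.

Take a language decidable in time $O(2^{km})$ and fix $h$. Lemmas 4 and 3 give one queue machine for this language. Section 3 and Proposition 4 then reduce the language in polynomial time to HOLD, with $y=j+1$. The machine is fixed, so the instances have the stated form. Their capacity satisfies

$$\log_2B=(h+5)n+O(1)=\Big(1+\frac5h\Big)(k+1)m+O(\log m). \tag{13}$$

By padding, some EXPTIME-complete language is decidable in time $O(2^m)$. This proves (a) for $T=\infty$. A run from a configuration of finite height cannot repeat a configuration, so $\tau\le|P|K^n\le B$. Hence a horizon with $O(\log B)$ binary digits satisfies (12), which proves (a) for finite horizons.

For (b), choose $k$ and $h$ so large that

$$(1-\epsilon)(1+5/h)(k+1)<k-1.$$

By the time hierarchy theorem for multitape machines (Hennie and Stearns, 1966), some binary language is decidable in time $O(2^{km})$ but not in time $O(2^{(k-1)m})$. Apply the reduction to this language. By (13), an algorithm with running time $O(B^{1-\epsilon})$ on the resulting family would decide it in time $O(2^{(k-1)m})$, a contradiction. ∎

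**Proof of Theorem 2.** Every language in PSPACE is decided by an alternating machine in polynomial time (Chandra et al., 1981). Lemma 3 gives configurations for which $n$ and $\tau$ are polynomially bounded. A polynomial horizon then satisfies (12), which proves (a).

For (b), suppose that such an algorithm exists, with $\epsilon<1$, and fix an integer $h>1/\epsilon$. Given a CNF formula in $m\ge2h$ variables, take $n=\lceil m/h\rceil$ and $K=2^{h+1}$, and identify $\Sigma$ with $\{0,1\}^h$.

Build a queue machine that counts its moves in its state. During the first $h$ rotations of the queue, it existentially writes one bit of an assignment per move. It then spends one rotation checking each clause. The number of states and the height are polynomial in the length of the formula. So are $S$, $M$ and a horizon $T$ satisfying (12).

Since $B=O(M\,2^{(1+1/h)m})$, the algorithm decides satisfiability in time $2^{(1-\epsilon)(1+1/h)m}$ times a polynomial. This contradicts SETH. ∎

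The reductions are deterministic. Under the randomized form of SETH, Theorem 2(b) therefore also applies to methods that are correct with probability $2/3$. This covers Monte Carlo methods such as SPAR-Storage, whatever stepsizes, projections or exploration they use.

The construction also limits how compactly an optimal policy can be stored, however long it takes to learn.

**Corollary 1.** *Fix a rational $\gamma\in(0,1)$ and let $T=\infty$. Unless $\mathrm{EXPTIME}\subseteq\mathrm{P/poly}$, optimal policies on integer storage levels for the family in Theorem 1(a) cannot be computed by Boolean circuits of size polynomial in $\log B$.*

**Proof.** The reservoir depends only on the input length $m$, and $\log B=O(m)$. The input determines $R_0$ and $j$ in polynomial time. Composing this map with a circuit for the policy gives polynomial-size circuits for an EXPTIME-complete language. ∎

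Here the vector-valued decision is essential. Suppose instead that $G$ is given by an explicit list of linear pieces. For each slope of $G$, record how many entries of $v^*$ exceed it. These integers determine a merged order, and hence an optimal policy with a description of polynomial length. Thus allowing a dispatch network, which is the main way in which N&P extend Nascimento and Powell (2009), destroys short descriptions of optimal policies under the hypothesis of the corollary.

## 5 Summary

One lossless reservoir with i.i.d. inflows and a small dispatch network can simulate a computation almost as long as its number of storage levels. Over an infinite discounted horizon, exact optimization is EXPTIME-complete, and no deterministic multitape machine performs it in time $O(B^{1-\epsilon})$. Over short finite horizons, SETH implies that backward dynamic programming already has the best possible exponent of $B$.

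These statements concern exactly optimal decisions, which are the subject of the convergence theorem of N&P. The competing decisions in our instances can differ in value by a very small amount. The results therefore do not conflict with polynomial-time approximation schemes, or with the good approximate solutions reported in practice.

## Appendix

### Notation

- $g$, $v$, $u_v$: slopes of the dispatch reward, slopes of the discounted post-decision value, and their merged list.
- $K$, $n$, $\tau$: base, queue length and height.
- $\kappa(q)$, $M$: code of gate $q$ and period of the thresholds.
- $\langle q,z\rangle$: storage level assigned to gate $q$ and word $z$.
- $B+I_e$: inflow assigned to wire $e$.

### Proof of Lemma 1

We use the gadget of Disser and Skutella (2015). Let $N_0$ be one arc from $s_0$ to $t_0$ with capacity $1$ and cost $0$. Given $N_i$, put $U=2^i$ and form $N_{i+1}$ by adding four arcs of capacity $U$. The arcs $(s_{i+1},s_i)$ and $(t_i,t_{i+1})$ have cost $0$. The arcs $(s_{i+1},t_i)$ and $(s_i,t_{i+1})$ have cost $U-\frac12$.

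We claim that $N_i$ carries at most $2^i$ units, and that its minimum cost $\Phi_i$ has slope $r$ on $[r,r+1]$ for $0\le r<2^i$. This is clear for $i=0$.

Suppose that a flow of value $x$ in $N_{i+1}$ sends $w$ through $N_i$, and $x'$ and $x''$ along the two costly arcs. The constraints are nonnegativity and

$$x=w+x'+x'',\qquad w+x'\le U,\qquad w+x''\le U.$$

They can be met exactly when $0\le w\le\min(x,2U-x)$. The cost is $\Phi_i(w)+(U-\frac12)(x-w)$, which decreases in $w$ because the slopes of $\Phi_i$ are at most $U-1$. So $w=\min(x,2U-x)$ is optimal. For $x\le U$ the cost is $\Phi_i(x)$. On $[U+r,U+r+1]$ its slope is $-(U-1-r)+(2U-1)=U+r$. This proves the claim.

To obtain the buyer, take $2^i=J$, multiply the costs by $-\delta$ to turn them into rewards, and append an arc of capacity $J$ and reward $\alpha$. ∎

### Proof of Lemma 2

Codes have nonzero base-$K$ digits only in even positions. Hence, for any gates $q$ and $q'$, the number $\kappa(q)+K\kappa(q')$ lies in $[0,M/K)$ and determines both gates. In particular $K\kappa(q)+1<M$.

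The digits of $z$ are at most $K-2$, so $\sum_iz_iK^i\le K^n-2$. Thus $1\le\langle q,z\rangle<B$. The address is $1$ modulo $K$, and $K\ge4$ divides $B$, so the address is at most $B-3$.

By (6), $K$ divides $I_e$. We have $I_e\ge0$ because $M(K-1-a_e)\ge M>K\kappa(q_e)$. Also

$$I_e\le(K-2)B+2KM\le(K-1)B,$$

because $B\ge K^2M$.

Substituting the definitions gives

$$j=\langle q'_e,z\triangleleft b_e\rangle+\frac MK(z_0-a_e)+\kappa(q)-\kappa(q_e).$$

This proves the assertion when $q_e=q$ and $a_e=z_0$. Conversely, suppose that $j\equiv K\kappa(q'')+1\pmod M$ for some gate $q''$. Then

$$\frac MKz_0+\big(\kappa(q)+K\kappa(q'_e)\big)\ \equiv\ \frac MKa_e+\big(\kappa(q_e)+K\kappa(q'')\big)\pmod M.$$

Both sides lie in $[0,M)$, so they are equal. Comparing base-$K$ digits gives $z_0=a_e$ and $q=q_e$. In every other case, therefore, $j$ matches no gate and both of its thresholds are zero. ∎

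### Proof of Lemma 3

Cut each tape into blocks of $h$ bits, and arrange all the blocks on one circular tape of $n+1$ cells. Add a short unused tape if necessary to ensure $n\ge2$. Give each cell three flags, indicating whether it is the first cell overall, whether it begins a tape, and whether it contains a head. The finite control stores the offsets of the heads within their blocks and the tape lengths modulo $h$. A machine with one head on the circular tape can then simulate each original step with $O(n)$ left or right moves.

The queue machine keeps the scanned cell $i$ in its state. The other cells $i+1,\ldots,i-1$ form the queue, in cyclic order. Each symbol carries a fourth flag, called the mark.

For a right move, the machine appends the new content of cell $i$ and takes the front symbol into its state. For a left move, it does the same but marks the appended symbol. It then repeatedly appends the symbol it holds and takes the next one. After $n$ moves in all, it holds cell $i-1$, and the marked cell $i$ is at the front. On reading the mark, it knows that the rotation is complete. It uses that move to begin the next simulated move, erasing the mark from the symbol it takes.

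Each state inherits the type of the simulated state, and the two moves coincide whenever no choice is being simulated. Halting and acceptance are therefore preserved. The alphabet has $2^{h+4}\le K-1$ symbols. ∎

### Proof of Lemma 4

We use the recursive simulation of Pippenger and Fischer (1979), and count the bits needed to name one of its intermediate values.

Choose $N=km+O(1)$, with $N\ge m$, so that the machine halts within $2^N$ steps, and let it idle after halting. Index the cells of each tape by the integers, with all heads initially at $0$. Annotate each cell with whether the head is to its left, on it, or to its right. Annotate scanned cells also with the control state.

A *window of level $\ell$* consists of the positions $|x|\le2^{\ell+1}$ on all tapes. Its *entry* at $x$ is the tuple of annotated cells at that position, and belongs to a fixed finite set.

We define a procedure that takes a window whose heads lie in $|x|\le2^\ell$ and advances it by $2^\ell$ steps. At level $0$ it performs one step directly. At level $\ell\ge1$ it performs the following operation twice.

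1. On each tape, choose a shift $\sigma$. Take $\sigma=2^\ell$ if the head is to the right of $2^{\ell-1}$, take $\sigma=-2^\ell$ if it is to the left of $-2^{\ell-1}$, and take $\sigma=0$ otherwise.
2. Copy the cells with $|x-\sigma|\le2^\ell$ into a window of level $\ell-1$, centered at $\sigma$.
3. Apply the procedure to that window, and copy the result back.

On both occasions the heads start in $|x|\le3\cdot2^{\ell-1}$, and so lie within $2^{\ell-1}$ of their shifts. The recursive call is therefore valid. The heads stay inside the copied range, so the annotations outside it remain correct.

Start the procedure at level $N$. Name a call at level $\ell$ by the binary string $\pi$ of length $N-\ell$ that leads to it. Let $W_{\pi,0}$ and $W_{\pi,2}$ be its initial and final windows. For $\ell\ge1$, let $W_{\pi,1}$ be its window between the two recursive calls. The entries have the following dependencies, where $i\in\{0,1\}$ and $\ell\ge1$ in the first two items.

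- Entry $x$ of $W_{\pi i,0}$ is determined by the entries $x$, $x\pm2^\ell$ and $\pm2^{\ell-1}$ of $W_{\pi,i}$.
- Entry $x$ of $W_{\pi,i+1}$ is determined by the entries $x$ and $\pm2^{\ell-1}$ of $W_{\pi,i}$, together with those of the entries $x$ and $x\pm2^\ell$ of $W_{\pi i,2}$ that exist.
- At level $0$, each entry of $W_{\pi,2}$ is determined by the five entries of $W_{\pi,0}$.

Each rule is one of finitely many tables, selected by comparing $x$ with $0$ and $\pm2^\ell$. The dependencies are acyclic.

The pair $(\pi,x)$ occupies $(N-\ell)+(\ell+3)=N+3$ bits. The name of a predecessor is obtained by adding or subtracting a power of two, overwriting $x$, or moving the boundary between the two fields by one place. These operations and the comparisons can be done in place, with $O(\log N)$ further bits for $\ell$ and for counters.

The alternating machine verifies claims that a named entry has a given value. It existentially guesses the values of the boundedly many predecessors, and rejects if they do not produce the claimed value. Otherwise it universally chooses one predecessor, overwrites the current name, and verifies the guess for that predecessor. A claim about the initial window at level $N$ is checked directly against the input. By induction over the dependencies, all runs halt and exactly the true claims are accepted.

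To decide the language, the machine guesses and verifies an entry of the final window at level $N$ that displays the accepting state. It uses $N+O(\log N)$ bits in addition to the $m$ input bits. ∎
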